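# A Cramér–Wold Theorem in the Wasserstein Space: Busemann Functions Determine the Law of a Random Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Busemann functions act as linear forms on the Wasserstein space and have recently been used to slice laws of random probability measures. Slicing yields a distance only if the projections determine the law. We prove that they do for every light-tailed law, with no regularity assumption on the random measure. The ground space can be Euclidean, a Hilbert space, a Cartan–Hadamard manifold, or the Wasserstein space over $\mathbb R^d$ itself. For compactly supported random measures on $\mathbb R^d$, no moment assumption is needed. One-dimensional rays, whose Busemann functions have a closed form, do not suffice, but arbitrarily small perturbations of them do. We deduce sliced distances between meta-measures and between labeled datasets, and a universal approximation theorem for shallow Busemann networks.

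## 1 INTRODUCTION

A probability measure on $\mathbb R^d$ is determined by its images under linear forms (Cramér and Wold, 1936). This theorem makes the Sliced-Wasserstein distance (Rabin et al., 2012) a distance, and by duality it makes networks with one hidden layer universal (Cybenko, 1989). On a metric space, linear forms are replaced by Busemann functions, and each of these applications requires a new injectivity theorem (Bonet et al., 2025).

The Wasserstein space is a case of particular interest. Gaussian mixtures (Delon and Desolneux, 2020), collections of point clouds and labeled datasets (Alvarez-Melis and Fusi, 2020) are all described by laws of random measures, also called meta-measures. Bonet et al. (2026) showed that Busemann functions on $\mathcal P_2(\mathbb R^d)$ are values of Optimal Transport (OT) problems, computed them for one-dimensional and Gaussian rays, and used them for slicing. They proved definiteness for one construction on finite Gaussian mixtures, and identified injectivity of a Busemann Radon transform as the missing step for another. The related distance of Piening and Beinert (2026) is known to be definite on empirical meta-measures.

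These results concern laws with finitely many atoms. For general laws, the classical Fourier argument is unavailable: when $d\ge 2$, a sum of Busemann functions need not be a multiple of a Busemann function, so their separate laws give no direct access to their joint laws. One can instead project with the maps $\nu\mapsto\int h\,\mathrm d\nu$ (Catalano and Lavenant, 2024; Akbari et al., 2026), which do form a vector space. This leaves open whether the projections supplied by Wasserstein geometry lose information.

**Contributions.** We prove a Cramér–Wold theorem for Busemann functions on $\mathcal P_2(X)$, for all light-tailed laws and a large class of ground spaces $X$, possibly curved or infinite-dimensional (Theorem 1). Only rays close to one-dimensional rays in a single direction are needed. On $\mathbb R^d$, we remove the moment assumption for compactly supported random measures (Theorem 2). The main new step shows that equality of all Busemann projections is preserved when the random measure is conditioned on the complement of a horoball (Proposition 4). We then apply these results to slicing and approximation. All proofs are in Appendix A.

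## 2 BUSEMANN FUNCTIONS OVER A METRIC SPACE

We first describe the rays that we use and compute their Busemann functions. We then state our assumption on the ground space.

### 2.1 Discrete Rays

Let $(X,\mathsf d)$ be a complete separable metric space with a base point $o$, and write $|y|=\mathsf d(o,y)$. A *ray of $X$* is an isometric embedding $\gamma:[0,\infty)\to X$ with $\gamma(0)=o$. Its Busemann function
$$B^\gamma(y)=\lim_{t\to\infty}\ \mathsf d(\gamma(t),y)-t$$
is 1-Lipschitz and satisfies $|B^\gamma(y)|\le |y|$. The open sets $\{B^\gamma<t\}$ are called *horoballs*.

Let $\mathcal P_2(X)$ be the space of probability measures with finite second moment, with the Wasserstein distance $\mathrm W_2$. Take rays $\gamma_1,\dots,\gamma_n$, a probability vector $w$, and speeds $s_i\ge0$ such that $\kappa_\mu^2=\sum_i w_is_i^2>0$. We call
$$\mu_t=\sum_{i=1}^n w_i\,\delta_{\gamma_i(s_it)},\qquad t\ge0,$$
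a *discrete ray*, and set $B^\mu(\nu)=\lim_{t\to\infty}\mathrm W_2(\mu_t,\nu)-\kappa_\mu t$.

**Proposition 1.** *A discrete ray is a geodesic ray of $\mathcal P_2(X)$ with speed $\kappa_\mu$, and*
$$\kappa_\mu B^\mu(\nu)=\min\Big\{\sum_{i}s_i\int B^{\gamma_i}\,\mathrm d\nu_i\ :\ \nu_i\ge0,\ \sum_i\nu_i=\nu,\ \nu_i(X)=w_i\Big\}.\tag{1}$$

For $X=\mathbb R^d$, this formula is due to Bonet et al. (2026). Rays over more general spaces were studied by Bertrand and Kloeckner (2012) and Zhu et al. (2021).

When all the $\gamma_i$ equal one ray $\gamma$, problem (1) is solved by sorting. Its value is $\int_0^1 qQ$, where $q$ is the non-increasing rearrangement of the speeds and $Q$ is the quantile function of $B^\gamma_\#\nu$. We call such rays *one-dimensional*.

### 2.2 Ground Spaces

Some assumption on $X$ is necessary. For instance, the half-strip $[0,\infty)\times[0,1]$ has a single ray, and (1) ignores the second coordinate. We ask that compact sets have exposed points.

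**Assumption (E).** For every non-empty compact $K\subset X$, there is a ray $\gamma$ such that $B^\gamma$ has a unique minimizer on $K$.

**Proposition 2.** *Suppose that $X\ne\{o\}$, and that every point lies on a ray $\gamma$ such that $t\mapsto \mathsf d(\gamma(t),z)^2-t^2$ is convex for all $z\in X$. Then (E) holds.*

This convexity holds along every geodesic of a CAT(0) space (Bridson and Haefliger, 1999). Hence (E) holds on separable Hilbert spaces and on Cartan–Hadamard manifolds, including hyperbolic spaces and positive definite matrices with the affine-invariant metric.

Assumption (E) also holds on $X=\mathcal P_2(\mathbb R^d)$ with $o=\delta_0$. Indeed, if $\int|x|^2\mathrm d\alpha=1$, then
$$\mathrm W_2^2\big((t\,\mathrm{Id})_\#\alpha,\nu\big)-t^2=\int|y|^2\,\mathrm d\nu-2t\max_{\pi\in\Pi(\alpha,\nu)}\int\langle x,y\rangle\,\mathrm d\pi$$
is affine in $t\ge0$, where $\Pi(\alpha,\nu)$ is the set of couplings. The same dilations apply to the Bures–Wasserstein space, with degenerate Gaussians included, and to the space $\mathbb R^d\times\mathcal P_2(\mathbb R^d)$ of labeled samples.

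## 3 CRAMÉR–WOLD THEOREM

We begin with an example showing that one-dimensional rays lose information. We then state the main results and explain the step on which they rest.

### 3.1 One-Dimensional Rays Are Not Enough

On $\mathbb R^d$, the Busemann function of a one-dimensional ray depends on $\nu$ only through some projection $P^\theta_\#\nu$, where $P^\theta=\langle\theta,\cdot\rangle$.

**Proposition 3.** *Let $d\ge2$. There are two mutually singular laws on uniform two-point measures in a ball of $\mathbb R^d$ under which $P^\theta_\#\nu$ has the same law for every $\theta$.*

The example comes from the ultrahyperbolic operator of John (1938). It applies to any construction that starts with one linear projection of $\nu$, such as those of Nguyen et al. (2025) and Piening and Beinert (2026), and the distance SWB1DG of Bonet et al. (2026). The two laws have no atoms, so there is no conflict with the results on finite meta-measures.

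### 3.2 Main Results

A finite signed Borel measure $\mathbb M$ on $\mathcal P_2(X)$ is *light-tailed* if, for some $a>0$,
$$\iint e^{a|y|}\,\mathrm d\nu(y)\,\mathrm d|\mathbb M|(\nu)<\infty.$$
For a ray $\gamma$ and $\delta>0$, let $\mathcal S_{\gamma,\delta}$ be the set of unit-speed discrete rays in which each index $i$ satisfies $\gamma_i=\gamma$ or $s_i\le\delta$. In such a ray, every particle either follows $\gamma$ or is almost at rest.

**Theorem 1.** *Assume (E), and fix any ray $\gamma$ and any $\delta>0$. If $\mathbb M$ is light-tailed and $B^\mu_\#\mathbb M=0$ for all $\mu\in\mathcal S_{\gamma,\delta}$, then $\mathbb M=0$. In particular, two light-tailed laws on $\mathcal P_2(X)$ with the same Busemann projections are equal.*

The random measure may have atoms, singular parts and arbitrary support. Comparing with Proposition 3, one-dimensional rays in all directions are insufficient, while small perturbations of those in one direction suffice.

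On $\mathbb R^d$, only one of the two laws needs an assumption, and compact supports can replace moments.

**Theorem 2.** *Let $\mathbb P,\mathbb Q$ be Borel probability measures on $\mathcal P_2(\mathbb R^d)$ with $B^\mu_\#\mathbb P=B^\mu_\#\mathbb Q$ for all discrete rays $\mu$. Suppose that either*

1. *$\mathbb P$ is light-tailed, or*
2. *$\mathbb P$-almost every $\nu$ has compact support.*

*Then $\mathbb P=\mathbb Q$.*

The second case requires no uniform bound on the supports. It covers every random finite point cloud, including those with random size and random weights.

Since $B^\mu$ is a pointwise limit of shifted distance functions, these laws are also determined by their values on Wasserstein balls. This property can fail even on compact metric spaces (Davies, 1971).

### 3.3 Conditioning Outside a Horoball

Call $\mathbb M$ *invisible* if $B^\mu_\#\mathbb M=0$ for every discrete ray $\mu$. The next result does not use (E).

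**Proposition 4.** *Let $\mathbb M$ be light-tailed, with $B^\mu_\#\mathbb M=0$ for all $\mu\in\mathcal S_{\gamma,\delta}$. Let $A=\{B^\gamma\ge t\}$, and let $g:[0,1]\to\mathbb R$ be bounded, Borel and zero near $0$. Then the image of $g(\nu(A))\,\mathbb M(\mathrm d\nu)$ under $\nu\mapsto\nu(\,\cdot\mid A)$ is light-tailed and invisible.*

To see the idea, send mass $p$ along $\gamma$ and move the remaining particles at speeds of order $\varepsilon$. Then (1) equals $V+\varepsilon Y+o(\varepsilon)$. Here $V$ is a quantile functional of the lowest part of $\nu$, and $Y$ is a transport cost for the remainder. A similar separation of scales leads from Brenier's map to Knothe's (Carlier et al., 2010).

We would like to read the moments of $Y$ from an expansion in $\varepsilon$, as in Cramér–Wold theorems with restricted directions (Rényi, 1952; Cuesta-Albertos et al., 2007). However, the two groups of particles exchange mass, and the resulting error can be far larger than $\varepsilon^k$. We therefore remove the exchange gradually, by a replacement argument in the spirit of Lindeberg's. At each stage, the error terms of degree below $k$ are lower moments of another transport problem. By induction they integrate to exactly zero, and the rest is $o(\varepsilon^k)$.

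Iterating Proposition 4 gives the joint law of the masses removed by successive horoballs. Assumption (E) lets us choose the removed pieces with small diameter, as in dentability arguments (Rieffel, 1967). This proves Theorem 1.

## 4 SLICING META-MEASURES AND DATASETS

We now derive the two classical consequences of a Cramér–Wold theorem, sliced distances and universal approximation. We assume (E) throughout this section.

### 4.1 Sliced Busemann Distance

Give the set of Busemann functions of discrete rays the topology of pointwise convergence. It is separable and metrizable, since these functions are 1-Lipschitz on a separable space. Let $\lambda$ be a probability measure with full support on this set. On $\mathbb R^d$, one may draw $n$ from a geometric law, $w$ uniformly on the simplex, and independent Gaussian velocities. For $\mathbb P,\mathbb Q\in\mathcal P_2(\mathcal P_2(X))$, define
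$$\mathrm{SB}^2(\mathbb P,\mathbb Q)=\int \mathrm W_2^2(B_\#\mathbb P,B_\#\mathbb Q)\,\mathrm d\lambda(B).$$
We write $\mathrm W_{\mathrm W_2}$ for the Wasserstein distance on $\mathcal P_2(\mathcal P_2(X))$.

**Corollary 1.** *We have $\mathrm{SB}\le\mathrm W_{\mathrm W_2}$, and $\mathrm{SB}$ is a distance on light-tailed laws. If $K\subset X$ is compact, then $\mathrm{SB}$ and $\mathrm W_{\mathrm W_2}$ induce the same topology on $\mathcal P(\mathcal P(K))$. On this space, the empirical law $\mathbb P_N$ of $N$ independent draws from $\mathbb P$ satisfies*
$$\mathbb E\,\mathrm{SB}^2(\mathbb P_N,\mathbb P)\le \frac{\operatorname{diam}(K)^2}{2\sqrt N}.$$

Each projection requires solving an OT problem with $n$ targets, rather than sorting.

### 4.2 Labeled Datasets

A labeled dataset is a law on $\mathbb R^d\times\mathcal P_2(\mathbb R^d)$, whose second coordinate is the distribution of the class. Bonet et al. (2026) slice such laws by combining a linear form with a Busemann function. With discrete rays, this combination is injective.

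**Corollary 2.** *Let $\mathbb P,\mathbb Q$ be laws on $\mathbb R^d\times\mathcal P_2(\mathbb R^d)$ with light-tailed second marginals. Suppose that $\alpha_1\langle\theta,x\rangle+\alpha_2B^\mu(\nu)$ has the same law under both, for all $\alpha\in S^1$, $\theta\in S^{d-1}$ and discrete rays $\mu$. Then $\mathbb P=\mathbb Q$.*

### 4.3 Busemann Networks

**Corollary 3.** *Let $K\subset X$ be compact, and let $\sigma:\mathbb R\to\mathbb R$ be continuous and not a polynomial. The functions*
$$\nu\mapsto\sum_{j=1}^N c_j\,\sigma\big(a_jB^{\mu^j}(\nu)+\beta_j\big),$$
*with discrete rays $\mu^j$ and real coefficients, are uniformly dense in $C(\mathcal P(K))$.*

## 5 CONCLUSION

Busemann functions determine light-tailed laws on Wasserstein spaces over a wide range of ground spaces. Slicing with discrete rays therefore gives a distance, which slicing with one-dimensional rays does not in general.

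Three questions are not settled here. First, we do not cover heavy-tailed laws of measures with unbounded support, so we do not prove that $\mathrm{SB}$ is definite on all of $\mathcal P_2(\mathcal P_2(\mathbb R^d))$. Second, our proof gives no explicit modulus comparing $\mathrm W_{\mathrm W_2}$ with $\mathrm{SB}$. Third, it does not address slicing with Gaussian rays alone.

## References

- E. Akbari, A. Moradipari, K. Han, H. Pirsiavash, Y. Bai, R. Diaz Martin, and S. Kolouri. Vertical Sliced Wasserstein Distances for Meta-Measures. arXiv:2610.20743, 2026.
- D. Alvarez-Melis and N. Fusi. Geometric Dataset Distances via Optimal Transport. *NeurIPS*, 2020.
- J. Bertrand and B. Kloeckner. A geometric study of Wasserstein spaces: Hadamard spaces. *J. Topol. Anal.*, 4, 2012.
- C. Bonet, L. Drumetz, and N. Courty. Sliced-Wasserstein Distances and Flows on Cartan-Hadamard Manifolds. *JMLR*, 26, 2025.
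- C. Bonet, E. Cazelles, L. Drumetz, and N. Courty. Busemann Functions in the Wasserstein Space: Existence, Closed-Forms, and Applications to Slicing. *AISTATS*, 2026. arXiv:2510.04579.
- M. Bridson and A. Haefliger. *Metric Spaces of Non-Positive Curvature*. Springer, 1999.
- G. Carlier, A. Galichon, and F. Santambrogio. From Knothe's transport to Brenier's map and a continuation method for optimal transport. *SIAM J. Math. Anal.*, 41, 2010.
- M. Catalano and H. Lavenant. Hierarchical Integral Probability Metrics: A distance on random probability measures with low sample complexity. *ICML*, 2024.
- H. Cramér and H. Wold. Some theorems on distribution functions. *J. London Math. Soc.*, 11, 1936.
- J. A. Cuesta-Albertos, R. Fraiman, and T. Ransford. A sharp form of the Cramér–Wold theorem. *J. Theoret. Probab.*, 20, 2007.
- G. Cybenko. Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems*, 2, 1989.
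- R. O. Davies. Measures not approximable or not specifiable by means of balls. *Mathematika*, 18, 1971.
- J. Delon and A. Desolneux. A Wasserstein-type distance in the space of Gaussian mixture models. *SIAM J. Imaging Sci.*, 13, 2020.
- F. John. The ultrahyperbolic differential equation with four independent variables. *Duke Math. J.*, 4, 1938.
- M. Leshno, V. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 1993.
- K. Nguyen, H. Nguyen, T. Pham, and N. Ho. Lightspeed Geometric Dataset Distance via Sliced Optimal Transport. *ICML*, 2025.
- M. Piening and R. Beinert. Slicing Wasserstein over Wasserstein via Functional Optimal Transport. *ICLR*, 2026. arXiv:2509.22138.
- J. Rabin, G. Peyré, J. Delon, and M. Bernot. Wasserstein barycenter and its application to texture mixing. *SSVM 2011*, Springer, 2012.
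- A. Rényi. On projections of probability distributions. *Acta Math. Acad. Sci. Hungar.*, 3, 1952.
- M. Rieffel. Dentable subsets of Banach spaces, with application to a Radon–Nikodym theorem. In *Functional Analysis (Irvine, 1966)*, 1967.
- G. Zhu, W.-L. Li, and X. Cui. Busemann functions on the Wasserstein space. *Calc. Var. Partial Differential Equations*, 60, 2021.

# Supplementary Materials

## A PROOFS

We write $m=m(\nu)=\int|y|\,\mathrm d\nu$, and $\|\cdot\|$ for the total variation norm. If $\mathbb M$ is light-tailed, Jensen's inequality shows that $m$ has an exponential moment under $|\mathbb M|$.

A *test* $\rho$ is a finite list of weights $w_i\ge0$ and costs $c_i=s_iB^{\gamma_i}$, with speeds $s_i\ge0$. Its mass is $\sum_iw_i$. For a measure $\alpha$ of the same mass with finite first moment, set
$$T(\rho,\alpha)=\min\Big\{\sum_i\int c_i\,\mathrm d\alpha_i\ :\ \alpha_i\ge0,\ \sum_i\alpha_i=\alpha,\ \alpha_i(X)=w_i\Big\}.$$
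The minimum is attained because the densities $\mathrm d\alpha_i/\mathrm d\alpha$ range over a weak-$*$ compact subset of $L^\infty(\alpha)^n$. The same argument applies to the other minima below. We write $t\rho$ for the test with all weights multiplied by $t$.

### A.1 Proofs of Section 2

#### A.1.1 Proof of Proposition 1

Since $\mu_0=\delta_o$, we have $\mathrm W_2(\mu_0,\mu_t)=\kappa_\mu t$. Following each particle gives $\mathrm W_2(\mu_t,\mu_{t'})\le\kappa_\mu|t-t'|$. The triangle inequality with $\mu_0$ forces equality, so $\mu$ is a geodesic ray.

The quantity $(\mathrm W_2^2(\mu_t,\nu)-\kappa_\mu^2t^2)/(2t)$ converges to $\kappa_\mu B^\mu(\nu)$. It equals the minimum of $\sum_i\int c_{i,t}\,\mathrm d\nu_i$ over the decompositions in (1), where
$$c_{i,t}=s_ie_{i,t}+\frac{e_{i,t}^2}{2t},\qquad e_{i,t}(y)=\mathsf d(\gamma_i(s_it),y)-s_it.$$
We have $|e_{i,t}(y)|\le|y|$, and $c_{i,t}\to s_iB^{\gamma_i}$ pointwise. By dominated convergence, $\int\max_i|c_{i,t}-s_iB^{\gamma_i}|\,\mathrm d\nu\to0$. Hence the minima converge. ∎

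#### A.1.2 Proof of Proposition 2

Any ray works when $K$ is a singleton. Otherwise, choose $y\in K$ maximizing $|y|=R>0$, and a ray $\gamma$ through $y$ as in the statement. For $z\in K$, the convex function $\phi(t)=\mathsf d(\gamma(t),z)^2-t^2$ has slope $2B^\gamma(z)$ at infinity. Thus
$$2B^\gamma(z)\ge\frac{\phi(R)-\phi(0)}R=\frac{\mathsf d(y,z)^2-R^2-|z|^2}R\ge-2R+\frac{\mathsf d(y,z)^2}R.$$
Since $B^\gamma(y)=-R$, the point $y$ is the unique minimizer. ∎

### A.2 Proofs of Section 3

#### A.2.1 Proof of Proposition 3

Take disjoint open discs $U,U'$ in a plane of $\mathbb R^d$, and a non-zero real function $\chi\in C_c^\infty(U\times U')$. Set
$$h(y,z)=\partial_{y_1}\partial_{z_2}\chi-\partial_{y_2}\partial_{z_1}\chi.$$
Then $\widehat h(\xi,\zeta)=-(\xi_1\zeta_2-\xi_2\zeta_1)\widehat\chi(\xi,\zeta)$. Hence $h\ne0$, but $\widehat h$ vanishes whenever $\xi$ and $\zeta$ are parallel.

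In particular, $h_+$ and $h_-$ have the same positive integral. After normalization, they are mutually singular laws of $(y,z)$ under which $(\langle\theta,y\rangle,\langle\theta,z\rangle)$ has the same law for every $\theta$. Push them forward by $(y,z)\mapsto(\delta_y+\delta_z)/2$, which is injective on $U\times U'$. ∎

#### A.2.2 Proof of Proposition 4

We need three lemmas. The first is a continuity estimate.

**Lemma 1.** *Let $\nu\in\mathcal P_2(X)$ and $0\le\alpha,\alpha'\le\nu$. Let $\rho,\rho'$ be tests with the same costs, speeds at most $L$, and masses $\alpha(X)$ and $\alpha'(X)$. Put $\eta=\|\alpha-\alpha'\|+\sum_i|w_i-w_i'|$. Then*
$$|T(\rho,\alpha)-T(\rho',\alpha')|\le3L\Big(\eta\int|y|^2\,\mathrm d\nu\Big)^{1/2}.$$

*Proof.* Take an optimal decomposition $(\alpha_i)$. Multiply each $\alpha_i$ by $\mathrm d(\alpha\wedge\alpha')/\mathrm d\alpha$, then scale it down if its mass exceeds $w_i'$. This discards a submeasure of $\alpha$ of mass at most $\eta$. The remaining pieces can be completed to an admissible decomposition of $\alpha'$ by distributing a submeasure of $\alpha'$ of mass at most $2\eta$.

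Since $|c_i(y)|\le L|y|$, the Cauchy–Schwarz inequality bounds the change in cost by $(1+\sqrt2)L(\eta\int|y|^2\mathrm d\nu)^{1/2}$. Exchanging the two problems finishes the proof. ∎

**Caps.** Put $b=B^\gamma$. For $0\le\alpha\le\nu$ and $0<v<\alpha(X)$, let $Q_\alpha(v)=\inf\{t:\alpha(b\le t)\ge v\}$, and write $Q=Q_\nu$. The function $Q$ is left-continuous and non-decreasing, and
$$Q_\alpha\ge Q,\qquad\int_0^1|Q|\le m,\qquad|Q(u)|\le\frac m{\min(u,1-u)}.\tag{2}$$

For $0<u<1$, a *$u$-cap* of $\nu$ is a submeasure $\alpha$ of mass $u$ with $Q_\alpha=Q$ on $(0,u)$. Equivalently, $\alpha$ has mass $u$ and
$$\nu|_{\{b<Q(u)\}}\le\alpha\le\nu|_{\{b\le Q(u)\}}.$$
The only $0$-cap is the zero measure. Caps need not be unique, so for a test $\rho$ of mass $1-u$ we define
$$T_u(\rho,\nu)=\min\{T(\rho,\nu-\alpha):\alpha\text{ is a $u$-cap of }\nu\}.$$

**Interpolation.** Fix $p\in(0,1)$, a test $\rho$ of mass $1-p$ with speeds at most $1$, and a non-increasing step function $q:(0,p)\to[1,\infty)$. For $\varepsilon\ge0$ and $u\in[0,p]$, let $\rho_u^\varepsilon$ be the test of mass $1-u$ consisting of:

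- the cost $q_jb$, for each value $q_j$ of $q$, with weight equal to the length of $\{v\in(u,p):q(v)=q_j\}$;
- the costs $\varepsilon c_i$ with weights $w_i$, where $(w_i,c_i)$ are the entries of $\rho$.

Set
$$V_u=\int_0^uqQ,\qquad S_u=V_u+T_u(\rho_u^\varepsilon,\nu),\qquad Y=T_p(\rho,\nu),$$
and $\Delta_u=Q(p)-Q(u)$ for $u>0$. The endpoints of the interpolation are
$$S_0=T(\rho_0^\varepsilon,\nu),\qquad S_p=V_p+\varepsilon Y.$$

**Lemma 2.** *For every $\nu\in\mathcal P_2(X)$, the following hold.*

*(a) The function $u\mapsto S_u$ is continuous and non-decreasing on $[0,p]$, and $|S_u-V_p|\le\varepsilon m$.*

*(b) For $\varepsilon>0$, the ratio $r_\varepsilon=(S_p-S_0)/\varepsilon$ lies in $[0,2m]$, and it tends to $0$ as $\varepsilon\to0$.*

*(c) If $\Delta_u>0$, then $S_u-S_0\le\int(\varepsilon|y|-\Delta_u/2)_+\,\mathrm d\nu(y)$.*

*Proof.* By the rearrangement inequality, the mass assigned to the costs $q_jb$ is optimally distributed among them in increasing order of $b$. Moreover, $b\le Q(u)$ on a $u$-cap and $b\ge Q(u)$ on the rest of $\nu$. Grouping the cap with the mass assigned to these costs therefore gives
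$$S_u=\min\Big\{\int_0^pqQ_\alpha+\varepsilon T(\rho,\nu-\alpha)\ :\ 0\le\alpha\le\nu,\ \alpha(X)=p,\ Q_\alpha=Q\text{ on }(0,u)\Big\}.\tag{3}$$

(a) The constraint in (3) becomes stronger as $u$ increases, so $S$ is non-decreasing. From $Q_\alpha\ge Q$ and $|T(\rho,\nu-\alpha)|\le m$, we get $V_p-\varepsilon m\le S_0\le S_p\le V_p+\varepsilon m$. Every $u$-cap can be enlarged or reduced to a $u'$-cap at total variation distance $|u-u'|$. Continuity then follows from Lemma 1.

(b) The bounds follow from (a). Let $\alpha$ minimize (3) for $u=0$, and put $\tau=Q(p)$. Since $q\ge1$,
$$\int(b-\tau)_+\,\mathrm d\alpha+\int(\tau-b)_+\,\mathrm d(\nu-\alpha)=\int_0^p(Q_\alpha-Q)\le2\varepsilon m.$$
For every $s>0$, it follows that
$$\eta_\varepsilon:=\alpha(b>\tau)+(\nu-\alpha)(b<\tau)\le\nu(0<|b-\tau|<s)+\frac{2\varepsilon m}s.$$
Thus $\eta_\varepsilon\to0$. Replace $\alpha$ by $\nu$ on $\{b<\tau\}$ and by zero on $\{b>\tau\}$, then adjust it on $\{b=\tau\}$ to restore mass $p$. This gives a $p$-cap within distance $2\eta_\varepsilon$ of $\alpha$. Lemma 1 yields $T(\rho,\nu-\alpha)\ge Y-o(1)$, so $S_0\ge V_p+\varepsilon Y-o(\varepsilon)$.

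(c) Keep the same minimizer $\alpha$. Let $\beta$ be the restriction of $\nu-\alpha$ to $\{b\le Q(u)\}$, and let $\vartheta$ be its mass. Since $Q(u)<\tau$ and $\nu(b<\tau)\le p$, we have $\alpha(b<\tau)\le p-\vartheta$. Hence there is $\beta'\le\alpha|_{\{b\ge\tau\}}$ of mass $\vartheta$.

Exchange $\beta$ and $\beta'$. The measure $\alpha-\beta'+\beta$ contains $\nu|_{\{b\le Q(u)\}}$, so it is admissible for $S_u$. The exchange lowers the first term of (3) by at least $\vartheta\Delta_u$, because $q\ge1$. It raises the second by at most $\varepsilon\int|y|\,\mathrm d(\beta+\beta')$. Therefore
$$S_u-S_0\le\int(\varepsilon|y|-\Delta_u/2)\,\mathrm d(\beta+\beta').$$
The claim follows from $\beta+\beta'\le\nu$. ∎

Part (b) expresses $T_p(\rho,\cdot)$ as a pointwise limit of continuous functions, so it is Borel. Let $\mathcal F_p$ be the $\sigma$-field on $\mathcal P_2(X)$ generated by $Q(u)$ for $0<u\le p$. By left-continuity, it is also generated by $I_u=\int_0^uQ$ for $u\le p$.

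**Lemma 3.** *Let $\mathbb M$ be as in Proposition 4. For every integer $k\ge0$, every $p\in(0,1)$, every test $\rho$ of mass $1-p$, and every $\mathcal F_p$-measurable function $G$ bounded in modulus by a polynomial in $m$,*
$$\int G\,T_p(\rho,\nu)^k\,\mathrm d\mathbb M(\nu)=0.\tag{4}$$

*Proof.* We use induction on $k$, simultaneously for all $p$, $\rho$ and $G$. By homogeneity, we may assume that the speeds of $\rho$ are at most $1$. Fix $q$ as above and $\omega>0$, and let $f(x)=e^{\mathrm i\omega x}$. We first prove
$$\int f(V_p)\,Y^k\,\mathrm d\mathbb M=0.\tag{5}$$

The discrete ray associated with $\rho_0^\varepsilon$ has speed at least $\sqrt p$. For $\varepsilon\le\delta\sqrt p$, its normalization belongs to $\mathcal S_{\gamma,\delta}$. Proposition 1 then gives
$$\int f(S_0)\,\mathrm d\mathbb M=0.\tag{6}$$
Taking $\varepsilon=0$ proves (5) for $k=0$. In Steps 1–3, let $k\ge1$ and assume (4) for all smaller exponents.

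*Step 1: cancellation of the lower-order terms.* For $0<u\le p$, define
$$Z_u=V_u+Q(u)\int_u^pq.$$
This function is $\mathcal F_u$-measurable, and $0\le V_p-Z_u\le\|q\|_\infty\Delta_u$. Let $\Pi_u$ be the Taylor polynomial of degree $k-1$ of $f$ at $Z_u$.

For $u\le v\le p$, we have $S_v=V_v+T_v(\rho_v^\varepsilon,\nu)$. Thus $\Pi_u(S_v)$ is a polynomial of degree less than $k$ in $T_v(\rho_v^\varepsilon,\nu)$. Its coefficients are $\mathcal F_v$-measurable and, by (2), bounded by polynomials in $m$. The test $\rho_v^\varepsilon$ does not depend on $\nu$, so the induction hypothesis gives $\int\Pi_u(S_v)\,\mathrm d\mathbb M=0$.

Apply this with $v=u$ and with $v=u'\in(u,p]$. We obtain
$$\int\big(f(S_{u'})-f(S_u)\big)\,\mathrm d\mathbb M=\int\!\!\int_{S_u}^{S_{u'}}\big(f'(x)-\Pi_u'(x)\big)\,\mathrm dx\,\mathrm d\mathbb M.$$
On the inner interval, Lemma 2(a) gives $|x-Z_u|\le\varepsilon m+\|q\|_\infty\Delta_u$. By Taylor's theorem,
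$$\Big|\int\big(f(S_{u'})-f(S_u)\big)\,\mathrm d\mathbb M\Big|\le C\int\big((\varepsilon m)^{k-1}+\Delta_u^{k-1}\big)(S_{u'}-S_u)\,\mathrm d|\mathbb M|,$$
where $C$ depends only on $k,\omega,q$, and $0^0=1$.

Sum this inequality over a partition of $[u_0,p]$, with $u_0>0$, and let the mesh tend to zero. The Riemann–Stieltjes sums converge because $\Delta$ is monotone and $S$ is continuous and monotone. By (2), they are bounded by a constant times $m^k$, so dominated convergence applies. Now let $u_0\to0$ and use (6):
$$\Big|\int f(S_p)\,\mathrm d\mathbb M\Big|\le C\int\Big(\varepsilon^km^{k-1}r_\varepsilon+\int_0^p\Delta_u^{k-1}\,\mathrm dS_u\Big)\,\mathrm d|\mathbb M|.\tag{7}$$

*Step 2: the right side of (7) is $o(\varepsilon^k)$.* For the first term, this follows from Lemma 2(b) and dominated convergence. When $k=1$, the second term equals the first.

Let $k\ge2$. For $s>0$, the set $\{u:\Delta_u>\varepsilon s\}$ is an initial subinterval of $(0,p]$. By Lemma 2, its $\mathrm dS$-measure is at most
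$$\varepsilon\min\Big\{r_\varepsilon,\int(|y|-s/2)_+\,\mathrm d\nu\Big\}.$$
The layer-cake formula gives
$$\varepsilon^{-k}\int_0^p\Delta_u^{k-1}\,\mathrm dS_u\le\int_0^\infty(k-1)s^{k-2}\min\Big\{r_\varepsilon,\int(|y|-s/2)_+\,\mathrm d\nu\Big\}\,\mathrm ds.$$
The integrand tends to zero for each $(s,\nu)$. Replacing the minimum by its second argument gives a dominating function whose integral against $\mathrm ds\,\mathrm d|\mathbb M|$ is a constant times $\iint|y|^k\,\mathrm d\nu\,\mathrm d|\mathbb M|<\infty$. Dominated convergence proves the claim.

*Step 3: the $k$-th moment.* We have shown that $\int f(V_p+\varepsilon Y)\,\mathrm d\mathbb M=o(\varepsilon^k)$. Since $|Y|\le m$, the same integral equals
$$\sum_{j=0}^k\frac{(\mathrm i\omega\varepsilon)^j}{j!}\int f(V_p)\,Y^j\,\mathrm d\mathbb M+O(\varepsilon^{k+1}).$$
The terms with $j<k$ vanish by induction. This proves (5).

*Step 4: general $G$, for any $k\ge0$.* For $0<u_1<\dots<u_N=p$, define
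$$\Phi(a)=\int\exp\Big(\mathrm i\sum_ja_jI_{u_j}\Big)Y^k\,\mathrm d\mathbb M,\qquad a\in\mathbb R^N.$$
This function is real-analytic, because $|I_u|\le m$ and $m$ has an exponential moment. It vanishes on $(0,\infty)^N$, by (5) with $\omega=a_N$ and $q=a_N^{-1}\sum_ja_j\mathbf 1_{(0,u_j)}$. Hence it vanishes everywhere.

By Fourier uniqueness, the signed measure $Y^k\mathbb M$ vanishes on the cylinder sets of the variables $I_u$, $u\le p$, and therefore on $\mathcal F_p$. This proves (4) for bounded $G$. The general case follows by truncation. ∎

*Proof of Proposition 4.* Choose $c>0$ such that $g=0$ on $[0,c]$. Wherever $g(\nu(A))\ne0$, we have $\nu(\,\cdot\mid A)\le\nu/c$. The image measure is therefore light-tailed.

Fix a test $\rho$ of mass $1$. For $u\in(0,1)$ and bounded $\mathcal F_u$-measurable $G$, the function
$$\omega\mapsto\int G\exp\Big(\mathrm i\omega\,\frac{T_u((1-u)\rho,\nu)}{1-u}\Big)\,\mathrm d\mathbb M\tag{8}$$
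is real-analytic. All its derivatives at zero vanish by Lemma 3, so it is identically zero.

Let $P=\nu(b<t)=1-\nu(A)$. The variable $\min(P,u)$ is the length of $\{v<u:Q(v)<t\}$, so it is $\mathcal F_u$-measurable. For an integer $N>1/c$ and $1\le j<N$, set
$$u_j=j/N,\qquad G_j=g(1-P)\,\mathbf 1\{u_j-1/N\le P<u_j\}.$$
Then $G_j$ is $\mathcal F_{u_j}$-measurable and $\sum_jG_j=g(\nu(A))$.

Where $G_j\ne0$, every $u_j$-cap $\alpha$ contains $\nu|_{\{b<t\}}$, and hence $\|(\nu-\alpha)-\nu|_A\|\le1/N$. By Lemma 1, the quotient in (8) for this index converges, as $N\to\infty$, to
$$\frac{T(\nu(A)\rho,\nu|_A)}{\nu(A)}=T\big(\rho,\nu(\,\cdot\mid A)\big).$$
Summing (8) over $j$ and using bounded convergence gives
$$\int g(\nu(A))\,e^{\mathrm i\omega T(\rho,\nu(\cdot\mid A))}\,\mathrm d\mathbb M=0\qquad\text{for all }\omega\in\mathbb R.$$
By Proposition 1, the image measure is invisible. ∎

#### A.2.3 Proof of Theorem 1

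In Steps 1 and 2, we assume that $\mathbb M$ is invisible.

*Step 1: masses along a chain.* Let $H_1,\dots,H_N$ be horoballs, and put $C_0=X$ and $C_j=X\setminus(H_1\cup\dots\cup H_j)$. An invisible light-tailed measure satisfies the hypothesis of Proposition 4 for every ray. We can therefore apply that proposition $N$ times. Since an invisible measure has total mass zero,
$$\int\prod_{j=1}^Ng_j\Big(\frac{\nu(C_j)}{\nu(C_{j-1})}\Big)\,\mathrm d\mathbb M=0$$
for bounded Borel functions $g_j$ vanishing near zero. The product is understood as zero when $\nu(C_N)=0$.

Given integers $k_j\ge0$ with $k_N\ge1$, take $g_j(x)=x^{k_j+\dots+k_N}\mathbf 1_{\{x>c\}}$ and let $c\to0$. This gives $\int\prod_j\nu(C_j)^{k_j}\,\mathrm d\mathbb M=0$. Shorter chains cover the case $k_N=0$. Polynomials are dense in $C([0,1]^N)$, so
$$\big(\nu\mapsto(\nu(C_1),\dots,\nu(C_N))\big)_\#\mathbb M=0.\tag{9}$$

*Step 2: small pieces.* Let $h:X\to\mathbb R$ be bounded and $L$-Lipschitz, and let $\eta>0$. The finite measure $\Lambda=\int\nu\,\mathrm d|\mathbb M|(\nu)$ is tight. Choose a compact $K$ with $\Lambda(X\setminus K)\le\eta$.

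We construct horoballs by transfinite induction. At the ordinal $\xi$, put $K_\xi=K\setminus\bigcup_{\zeta<\xi}H_\zeta$. If this compact set is non-empty, (E) provides a Busemann function with a unique minimizer $y_\xi$ on it. By compactness, a level slightly above the minimum defines a horoball $H_\xi\ni y_\xi$ such that $H_\xi\cap K_\xi$ lies within distance $\eta$ of $y_\xi$. The closed sets $K_\xi$ strictly decrease. Since $X$ is second countable, they become empty at a countable ordinal.

Let $J_n$ be finite sets increasing to the set of all indices used. Define $h_n(y)=h(y_\xi)$, where $\xi$ is the least element of $J_n$ with $y\in H_\xi$, and $h_n(y)=0$ if there is none. Then $\int h_n\,\mathrm d\nu$ is an affine function of the masses along a finite chain. By (9),
$$\int e^{\mathrm i\int h_n\mathrm d\nu}\,\mathrm d\mathbb M=0.$$

For $y\in K$, the least index $\xi$ with $y\in H_\xi$ eventually belongs to $J_n$, and $y\in K_\xi\cap H_\xi$. Hence $|h_n(y)-h(y)|\le L\eta$ for large $n$. It follows that
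$$\Big|\int e^{\mathrm i\int h\,\mathrm d\nu}\,\mathrm d\mathbb M\Big|\le\limsup_n\int|h-h_n|\,\mathrm d\Lambda\le\eta\big(L\Lambda(X)+2\|h\|_\infty\big).$$
Letting $\eta\to0$ shows that the left side is zero. The maps $\nu\mapsto\int h\,\mathrm d\nu$, for bounded Lipschitz $h$, form a vector space and generate the Borel $\sigma$-field of $\mathcal P_2(X)$. Fourier uniqueness gives $\mathbb M=0$.

*Step 3: restricted rays.* Now assume only the hypothesis of the theorem. Apply Proposition 4 with $A_t=\{B^\gamma\ge t\}$ and $g=\mathbf 1_{(1/2,1]}$. The resulting measure is zero by Steps 1 and 2. Thus, for bounded Lipschitz $h$,
$$\int_{\{\nu(A_t)>1/2\}}e^{\mathrm i\int h\,\mathrm d\nu(\cdot\mid A_t)}\,\mathrm d\mathbb M=0.$$
As $t\to-\infty$, the sets $A_t$ increase to $X$. Bounded convergence gives $\int e^{\mathrm i\int h\,\mathrm d\nu}\,\mathrm d\mathbb M=0$, and again $\mathbb M=0$. ∎

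#### A.2.4 Proof of Theorem 2

*Case 1.* By Theorem 1, it suffices to show that $\mathbb Q$ is light-tailed. Take $b(y)=y_j$, a coordinate function. Each $I_u$, and each positive combination of finitely many of them, is of the form $T(\rho,\cdot)$. It therefore has the same law under $\mathbb P$ and $\mathbb Q$.

Consequently, $(I_{u_1},\dots,I_{u_N})$ has an exponential moment under both laws. Its two characteristic functions are analytic and agree on the positive orthant, so they agree everywhere. Thus $b_\#\nu$ has the same law under $\mathbb P$ and $\mathbb Q$. The inequality $e^{a|y|/d}\le d^{-1}\sum_je^{a|y_j|}$ shows that $\mathbb Q$ is light-tailed.

*Case 2.* Identify a test with the measure $\rho=\sum_iw_i\delta_{v_i}$, where $c_i=-\langle v_i,\cdot\rangle$, and write $M=-T$. Let $E=\{\pm e_1,\dots,\pm e_d\}$, let $\bar\nu$ be the mean of $\nu$, and set
$$R(\nu)=\sum_{e\in E}\ \sup_{y\in\operatorname{supp}\nu}\langle e,y\rangle\in[0,\infty].$$
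For $a>0$ and small $\eta>0$, consider
$$\rho_\eta=(1-2d\eta)\rho+\eta\sum_{e\in E}\delta_{ae/\eta}.$$

The added atoms contribute at most $aR(\nu)$ to $M(\rho_\eta,\nu)$. As $\eta\to0$, they can approach this value by taking their mass near the corresponding suprema. By Lemma 1, the optimal contribution of the other atoms tends to $M(\rho,\nu)$, uniformly in the mass removed. Hence
$$M(\rho_\eta,\nu)\longrightarrow M(\rho,\nu)+aR(\nu).$$
Taking $\rho=\delta_0$ shows that $R$ has the same law under $\mathbb P$ and $\mathbb Q$. It is therefore finite almost surely under both.

Put $\mathbb M=\mathbb P-\mathbb Q$. Translating $\rho_\eta$ by $\xi\in\mathbb R^d$ adds $\langle\xi,\bar\nu\rangle$ to $M$. Passing to the limit gives
$$\int\exp\Big(\mathrm i\big(M(\rho,\nu)+\langle\xi,\bar\nu\rangle+aR(\nu)\big)\Big)\,\mathrm d\mathbb M=0\qquad(a>0).$$
Since $R\ge0$, the left side is holomorphic for $\operatorname{Im}a>0$ and continuous up to the real axis. By Schwarz reflection and the identity theorem, it vanishes for all real $a$.

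Let $\mathbb M_n$ be the restriction of $\mathbb M$ to $\{|\bar\nu|+R(\nu)\le n\}$. Fourier uniqueness in $(\xi,a)$ gives $\int e^{\mathrm iM(\rho,\nu)}\,\mathrm d\mathbb M_n=0$ for every $\rho$. Scaling the velocities and taking complex conjugates shows that $\mathbb M_n$ is invisible. It is concentrated on measures supported in the ball of radius $n$, so Theorem 1 gives $\mathbb M_n=0$. Let $n\to\infty$. ∎

### A.3 Proofs of Section 4

#### A.3.1 Proof of Corollary 1

Busemann functions are 1-Lipschitz, which gives $\mathrm{SB}\le\mathrm W_{\mathrm W_2}$. Symmetry is clear, and Minkowski's inequality gives the triangle inequality.

Since $|B(\nu)|\le\mathrm W_2(\delta_o,\nu)$, dominated convergence shows that $B\mapsto\mathrm W_2(B_\#\mathbb P,B_\#\mathbb Q)$ is continuous. If $\mathrm{SB}(\mathbb P,\mathbb Q)=0$, this function vanishes everywhere because $\lambda$ has full support. Theorem 1 then gives $\mathbb P=\mathbb Q$ for light-tailed laws.

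The space $\mathcal P(\mathcal P(K))$ is compact for $\mathrm W_{\mathrm W_2}$. The identity map to the same space with the metric $\mathrm{SB}$ is a continuous bijection, hence a homeomorphism.

Finally, each $B$ maps $\mathcal P(K)$ into an interval of length $D=\operatorname{diam}(K)$. If $F_N$ and $F$ are the distribution functions of $B_\#\mathbb P_N$ and $B_\#\mathbb P$, then
$$\mathbb E\,\mathrm W_2^2(B_\#\mathbb P_N,B_\#\mathbb P)\le D\int\mathbb E|F_N(t)-F(t)|\,\mathrm dt\le\frac{D^2}{2\sqrt N}.$$
Integrating against $\lambda$ proves the last claim. ∎

#### A.3.2 Proof of Corollary 2

The hypothesis gives $\int e^{\mathrm i\langle\xi,x\rangle+\mathrm i\omega B^\mu(\nu)}\,\mathrm d(\mathbb P-\mathbb Q)=0$ for all $\xi$, $\omega$ and $\mu$. Combining the identities for $\xi$ and $-\xi$ shows that the second marginals of $\cos\langle\xi,x\rangle\,(\mathbb P-\mathbb Q)$ and $\sin\langle\xi,x\rangle\,(\mathbb P-\mathbb Q)$ are invisible. They are light-tailed, so they vanish by Theorem 1. Fourier uniqueness in $\xi$ gives $\mathbb P=\mathbb Q$. ∎

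#### A.3.3 Proof of Corollary 3

Leshno et al. (1993) proved that, for continuous non-polynomial $\sigma$, the functions $t\mapsto\sigma(at+\beta)$ span a dense subspace of $C(I)$ for every compact interval $I$. A finite signed measure on $\mathcal P(K)$ that annihilates all the stated networks is therefore invisible. It is light-tailed because $K$ is bounded, so it vanishes by Theorem 1. The Hahn–Banach and Riesz representation theorems give density. ∎
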